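# Constant and Polylogarithmic Bit Budgets for Deep Gain-Bounded Graph Convolutional Networks with Reversible Averaging Shifts

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a distributed graph convolutional neural network (GNN) with $L$ layers, filter order $K$ and $F$ features, each node normally transmits about $LKF$ quantized numbers. We show that almost all of this traffic can be removed. We consider node-invariant filters, Lipschitz activations, bounded inputs and a shift that averages over an undirected weighted graph. The error is a degree-weighted root mean square over the nodes, relative to a product of layer gains. For the entrywise gain and one output feature, accuracy $\varepsilon$ is reached with a total number of bits per node that depends on $\varepsilon$ alone. For the spectral gain, $F\cdot\mathrm{poly}(1/\varepsilon,\log LK)$ bits per node suffice. Both schemes use shared randomness and a precomputed schedule, and neither reduces latency. We also prove that the budget must grow at least polynomially in $1/\varepsilon$, and that edge-variant filters or non-reversible shifts can require $\Omega(L)$ bits.**

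***Index Terms*—Graph neural networks; Quantization; Communication complexity; Random spanning forests.**

## I. Introduction

A GNN built from graph filters can be run by the nodes of the graph themselves, since each shift is one exchange between neighbors. When the nodes have limited energy, the number of transmitted bits becomes the main cost. Ben Saad and Beferull-Lozano [1] quantized every exchange of such a network, bounded the error accumulated over the layers, and proposed decreasing stepsizes. For linear filters, there are also results on stepsize design [2], bit allocation [3] and error feedback [4]. All these schemes send a message at every shift, so their cost grows at least linearly with the number of shifts. Omitting aggregation in selected layers [5] saves communication but changes the model. Neighbor sampling [6] approximates a given model, at a cost exponential in its depth.

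This paper asks how many bits a node must send in total when any implementation of a given GNN is allowed. For node-invariant filters on a reversible averaging shift, we give two answers. On the error scale used in [1], the budget does not depend on the depth, the order, the width or the graph (Theorem 1). On the scale set by the spectral norms of the weights, it is linear in the width and polylogarithmic in $LK$ (Theorem 2). To our knowledge, no published scheme for nonlinear GNNs has either guarantee. Lower bounds valid for all protocols show that such savings are impossible for the edge-variant architecture of [1].

We borrow several tools. Random spanning forests [7], [8] were used by Pilavcı et al. [9] to estimate a linear smoothing filter. The decay of Dirichlet energy across layers comes from work on oversmoothing [10]. Resolvent approximation with an energy estimate is classical for nonlinear semigroups [11]. Communicating at random times appears in optimization [12], and recursive sampling of a nonlinear term appears in multilevel Picard methods [13].

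Section II sets up the model, and Section III builds the communication primitive. Section IV states the upper bounds and Section V the lower bounds. Section VI concludes, and the longer proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ the spectral norm. Row $v$ of a feature matrix $\mathbf X$ is $\mathbf X_v$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Background

**Averaging shifts.** Consider an undirected graph on $N$ nodes. A *reversible averaging shift* is a stochastic matrix $\mathbf P$, supported on the edges and the diagonal, such that $\pi_vP_{vu}=\pi_uP_{uv}$ for a positive probability vector $\pi$. This is mean aggregation with symmetric nonnegative edge weights, with $\pi$ proportional to the weighted degrees. We write

$$\langle\mathbf X,\mathbf Y\rangle=\sum_v\pi_v\,\mathbf X_v\cdot\mathbf Y_v,\qquad\|\mathbf X\|^2=\langle\mathbf X,\mathbf X\rangle .$$

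For this inner product, $\mathbf P$ is a self-adjoint contraction. Hence $\mathbf G=\mathbf I-\mathbf P^2$ has its spectrum in $[0,1]$. We assume no spectral gap and no bound on the degrees.

**Graph convolutional neural networks.** For $L,K\ge1$, a node-invariant GNN computes

$$\mathbf X_\ell=\sigma_\ell\Big(\sum_{k=0}^K\mathbf P^k\mathbf X_{\ell-1}\mathbf H_{k\ell}\Big)\in\mathbb R^{N\times F_\ell},\qquad\ell=1,\dots,L.\tag{1}$$

The entry $h^{fg}_{k\ell}$ of $\mathbf H_{k\ell}$ connects input feature $g$ to output feature $f$. The map $\sigma_\ell$ applies a 1-Lipschitz function to each entry. This function may depend on the feature, which allows biases, but not on the node. Let $F=\max_{0\le\ell\le L}F_\ell$. The *entrywise gain* and the *spectral gain* are

$$\Gamma_\infty=\prod_{\ell=1}^L\max_f\sum_{g,k}|h^{fg}_{k\ell}|,\qquad\Gamma_2=\prod_{\ell=1}^L\sum_k\|\mathbf H_{k\ell}\|_2 .\tag{2}$$

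**Protocols.** A protocol may be designed for a given graph and GNN. The nodes share a random seed, independent of the input. The seed fixes when each node broadcasts to its neighbors and how many bits it sends, so timing carries no information. Messages and outputs are arbitrary functions of the seed, the local input and the bits heard so far.

The *budget* $B$ is the largest total number of bits broadcast by any node, for any seed. The *error* of the output $\widehat{\mathbf X}$ is $(\mathbb E\|\widehat{\mathbf X}-\mathbf X_L\|^2)^{1/2}$, which also bounds the norm of the expected error. Preparing the schedule is done offline and is not charged.

**Quantization.** With subtractive dithering [14] and stepsize $\Delta$, a vector in $\mathbb R^F$ is received with a zero-mean error of mean square $\zeta=F\Delta^2/12$. For vectors in the unit ball, the index is an integer vector of norm at most $\sqrt F(1+1/\sqrt{12\zeta})$. By comparing volumes, it fits in a word of $O(F\log(2/\zeta))$ bits when $\zeta\le1$. All nodes use the same dither in a given exchange, so a word can be decoded without knowing its origin.

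## III. Graph filtering with quantized relays

Our primitive replaces many shifts by a few transmissions. In a *relay*, each node starts with a word and ends with a copy of the word of some random node. Words are never requantized on the way. A relay therefore acts as a random matrix $\mathbf T$ with a single 1 in each row and zeros elsewhere.

We use the following consequence of Wilson's theorem [7], [8]; see also [9, Sec. II-D]. Take a finite Markov chain that is killed almost surely. There is a random rooted spanning forest of its states, whose edges are possible transitions, with this property: the root of each state has the law of the state at which the chain started there is killed.

For an integer $j\ge0$ and a real $s\ge0$, define

$$\mathbf Q_{j,s}=\big(\mathbf I-\mathbf G(\mathbf I+s\mathbf G)^{-1}\big)^j .$$

**Lemma 1.** *Let $k=2j+r$ with $r\in\{0,1\}$, and let $s\ge0$. There is an input-independent relay, called the $(k,s)$-relay, in which each node broadcasts at most $R$ words, where $R$ is determined by the seed and*

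$$\mathbb E\mathbf T=\mathbf P^r\mathbf Q_{j,s},\qquad\mathbb ER=r+\frac{4j}{1+s}.\tag{3}$$

*If $R=0$, then $\mathbf T=\mathbf I$.*

*Proof:* In a *copy step*, all nodes broadcast, and node $v$ adopts the word of a node $u$ drawn with probability $P_{vu}$. The mean of this step is $\mathbf P$.

For a *forest step*, give each node $v$ two states, $(v,0)$ and $(v,1)$. At each visit to a state $(v,0)$, the chain is killed with probability $1/(1+s)$. Unless killed, it moves from $(v,i)$ to $(u,1-i)$ with probability $P_{vu}$. Draw the associated forest. Each root takes the word of its node, the words are passed down the trees, and $v$ adopts the word that reaches $(v,0)$. Each node broadcasts at most twice. The mean is

$$\sum_{n\ge0}\frac1{1+s}\Big(\frac s{1+s}\Big)^n\mathbf P^{2n}=(\mathbf I+s\mathbf G)^{-1}.$$

Now repeat the following $j$ times independently: with probability $1/(1+s)$ perform two copy steps and a forest step, and otherwise do nothing. One repetition has mean

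$$\frac{s\mathbf I+(\mathbf I-\mathbf G)(\mathbf I+s\mathbf G)^{-1}}{1+s}=\mathbf I-\mathbf G(\mathbf I+s\mathbf G)^{-1}.$$

Finish with $r$ copy steps. □

The next lemma compares the frequency responses of $\mathbf Q_{j,s}$ and $\mathbf P^{2j}$.

**Lemma 2.** *Let $j\ge1$, $s>0$ and $\mu\in[0,1]$. Put $p=(1-\mu)^j$ and $q=(1-\mu/(1+s\mu))^j$. Then*

$$0\le q-p\le(1-q)\min\{s\mu,\ 6s/j\}.\tag{4}$$

*Proof:* See Appendix I.

Choosing $s=\eta j$ with $\eta>0$ gives, for every $k$ and every $\mathbf X$,

$$\|(\mathbb E\mathbf T-\mathbf P^k)\mathbf X\|\le6\eta\|\mathbf X\|,\qquad\mathbb ER\le1+4/\eta.\tag{5}$$

Thus a long run of consecutive shifts is cheap. The difficulty in a GNN is that the shifts are separated by $L$ nonlinearities.

## IV. Bit budgets of graph convolutional neural networks

**Theorem 1.** *Consider the GNN (1) on a reversible averaging shift, with $F_L=1$, and let $0<\varepsilon\le1/2$. There is a protocol with one-bit messages and budget*

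$$B\le\exp\big(O(\varepsilon^{-4}\log(1/\varepsilon))\big)\tag{6}$$

*whose error is at most $\varepsilon\Gamma_\infty$ for every input with entries in $[-1,1]$.*

*Proof:* See Appendix II.

The bound (6) involves none of $L$, $K$, $F$ or the graph. The reason is that an activation can be far from a translation or reflection only by shrinking the range of its feature. Along a random path through the network, the expected total shrinkage is bounded. It is then enough to sample a bounded number of nonlinear corrections and to connect them by relays.

To compare with [1], take a symmetric $\mathbf P$, $F_0=F_L=1$ and $|h^{fg}_{k\ell}|\le\beta$. Both gains in (2) are then at most $\bar\Gamma=((K+1)\beta)^L\prod_{\ell=1}^{L-1}F_\ell$. The bound of [1, Theorem 1] for a fixed stepsize, divided by $\sqrt N$ to match our norm, is at least $\bar\Gamma\Delta/\sqrt{48}$. Theorem 1 therefore matches that guarantee with a budget that depends only on $\Delta$.

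For dense weight matrices with mixed signs, $\Gamma_2$ can be far smaller than $\Gamma_\infty$. The next result covers this case, with polynomial dependence on $1/\varepsilon$.

**Theorem 2.** *Consider the GNN (1) on a reversible averaging shift, and let $0<\varepsilon\le1/2$. There is a protocol whose error is at most $\varepsilon\Gamma_2$ for every input with rows of norm at most one. Each node broadcasts at most*

$$O\big(\varepsilon^{-4}\log(2LK)+\varepsilon^{-6}\log(1/\varepsilon)\big)\tag{7}$$

*words, each of $O\big(F\log(\varepsilon^{-1}\log(2LK))\big)$ bits. The same holds if $\sigma_\ell$ is any 1-Lipschitz map of the whole feature vector, common to all nodes.*

*Proof:* See Appendix III.

This scheme exploits smoothing. After about $t$ shifts, the normalized features have Dirichlet energy $O(1/t)$, and later activations cannot increase it. Each doubling of $t$ then costs only a bounded number of transmissions. In a very deep network, almost all layers are executed in silence.

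Both results carry over to the shift $\mathbf A/\lambda_{\max}(\mathbf A)$ and the ReLU activation used in the experiments of [1].

**Corollary 1.** *Replace $\mathbf P$ in (1) by a symmetric, nonnegative, irreducible shift $\mathbf S$ with norm $\gamma>0$ and unit Perron vector $\boldsymbol\psi$. Assume that the activations are positively homogeneous. Then Theorems 1 and 2 hold with the error in Frobenius norm, with $\gamma^k\mathbf H_{k\ell}$ in place of $\mathbf H_{k\ell}$ in (2), and with the input bound at node $v$ multiplied by $\psi_v$.*

*Proof:* The matrix $P_{vu}=S_{vu}\psi_u/(\gamma\psi_v)$ is stochastic and reversible with $\pi_v=\psi_v^2$. Divide row $v$ of every feature matrix by $\psi_v$. By homogeneity, the result satisfies (1) with weights $\gamma^k\mathbf H_{k\ell}$. This scaling turns the Frobenius norm into $\|\cdot\|$. □

## V. Lower bounds

We first show that a logarithmic dependence on $1/\varepsilon$ is impossible in either theorem.

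**Theorem 3.** *For every $n\ge1$, there is a ReLU network (1) with biases on a star graph, with $L=3n$, $K=2$, $F=3$, $F_0=F_L=1$ and $\Gamma_\infty,\Gamma_2\le e^6$, that has the following property. Any protocol with error at most $n^{-11/2}/32$ on all inputs in $[0,1]^N$ has $B\ge n$.*

*Proof:* Let $\mathbf P$ be the simple random walk on a star with $2n$ leaves. Each leaf has $\pi_v=1/(4n)$, and $\mathbf P^2$ replaces the value at a leaf by the average over all leaves. Call $n$ leaves readers and $n$ leaves writers. For $\mathbf b\in\{0,1\}^n$, give reader $i$ the input $i/(2n)$, writer $i$ the input $b_i(n+i)/(2n)$, and the hub the input 0.

The three features are the input $x$, an accumulator $y$ starting at 0, and an auxiliary feature $z$. For $j=1,\dots,n$, apply the three layers

$$z\leftarrow\tfrac1n\big[x-\tfrac{n+j-1}{2n}\big]_+,\qquad z\leftarrow\tfrac1n\big[\mathbf P^2z+x-\tfrac j{2n}\big]_+,\qquad y\leftarrow y+\tfrac zn .$$

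The other features are copied, and the last layer outputs only $y$. All features are nonnegative, so these are ReLU layers. Each contributes a factor of at most $1+2/n$ to either gain.

Let $s_j=\sum_{i\ge j}b_i(i-j+1)/(4n^2)$, so that $0\le s_j\le1/4$. The output at reader $i$ is

$$n^{-3}\sum_{j\le i}\big(s_j+(i-j)/2\big).$$

The map $\mathbf b\mapsto(s_j)_j$ is triangular and injective, and each $4n^2s_j$ is an integer. So for distinct vectors $\mathbf b$, the outputs differ by at least $n^{-5}/4$ at some reader. Their restrictions to the readers are therefore at least $n^{-11/2}/8$ apart in $\|\cdot\|$.

By Markov's inequality, the readers' outputs identify a uniform $\mathbf b$ with probability at least $3/4$. Given the seed, these outputs depend only on the bits of the hub. Hence $2^{B-n}\ge3/4$, and $B\ge n$. □

A depth-independent budget must thus be $\Omega(\varepsilon^{-2/11})$ for small $\varepsilon$. The next result shows that several natural relaxations of our assumptions bring back a linear cost.

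**Theorem 4.** *Each of the following classes contains single-feature linear networks of arbitrarily large depth (order, in the last case), with operator norm one, for which error $1/2$ on $[-1,1]^N$ requires the stated budget. Here $\pi$ is uniform.*

1. *Edge-variant layers, each a symmetric stochastic matrix: $B=\Omega(L)$.*
2. *Layers $\mathbf x\mapsto\mathbf S\mathbf x$, with $\mathbf S$ doubly stochastic but not symmetric: $B=\Omega(L)$.*
3. *Node-variant layers $\mathbf x\mapsto\mathbf D\mathbf S\mathbf x$, with $\mathbf D$ a diagonal sign matrix and $\mathbf S$ symmetric and orthogonal, with entries of both signs: $B=\Omega(L)$.*
4. *One filter on a reversible averaging shift, with frequency response bounded by one on $[-1,1]$: $B=\Omega(K)$.*

*Proof:* Place the nodes on a ring $\mathbb Z_N$. In each class we realize the half-turn $y_v=x_{v+N/2}$. Let $\mathbf M_1$ swap each pair $(2i,2i+1)$, and let $\mathbf M_2$ swap each pair $(2i+1,2i+2)$. Their product moves even and odd positions by two steps in opposite directions.

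In case 1, alternate $\mathbf M_1$ and $\mathbf M_2$, with $L$ even and $N=2L$. In case 2, use the cyclic shift with $N=2L$.

In case 3, let $\mathbf O$ apply the orthogonal $2\times2$ Hadamard matrix to each pair $(2i,2i+1)$. Take $\mathbf D=\mathbf O\mathbf M_1\mathbf O$, $\mathbf S=\mathbf O\mathbf M_2\mathbf O$ and $N=4L$. Then $(\mathbf D\mathbf S)^L=\mathbf O(\mathbf M_1\mathbf M_2)^L\mathbf O$ is the half-turn, because the half-turn commutes with $\mathbf O$.

In case 4, apply the Chebyshev polynomial of degree $K$ to the simple random walk, with $N=2K$. The result is the average of the rotations by $K$ and $-K$, which coincide.

In all cases, links join nodes at ring distance at most three. Let the inputs be independent uniform signs. On one of two complementary half-rings, the mean square error is at most $1/4$. There, the signs of the outputs recover the $N/2$ opposite inputs with average error probability at most $1/4$. Given the seed and the inputs of this half, its outputs depend only on the bits of at most six outside nodes. Fano's inequality gives $6B\ge(N/2)(1-h_2(1/4))$, where $h_2$ is the binary entropy. Hence $B\ge N/64$. □

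## VI. Conclusion

For node-invariant GNNs on reversible averaging shifts, the number of exchanges in the architecture greatly overstates the communication needed. At fixed accuracy, the total number of bits per node is constant relative to the entrywise gain, and polylogarithmic in $LK$ per feature relative to the spectral gain. Edge-variant networks can require a linear budget.

The results are asymptotic. The constants are large, especially in (6), and we report no experiments. The gains (2) may greatly exceed the true Lipschitz constant of a network, and case 4 of Theorem 4 shows that they cannot be replaced by it. We do not know whether (6) can be made polynomial, whether the logarithm in (7) can be removed, or whether node-variant filters on nonnegative shifts admit similar budgets.

## VII. Appendix I

*Proof of Lemma 2:* Assume $\mu>0$ and put $\nu=\mu/(1+s\mu)\le\mu$, so that $p\le q$. The function $x\mapsto1-(1-x)^j$ is concave and vanishes at zero. Hence $1-p\le(\mu/\nu)(1-q)$, which gives $q-p\le s\mu(1-q)$.

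If $s\mu\ge1$, then $\nu\ge1/(2s)$. Since $q\le1/(1+j\nu)$, we get $q-p\le q\le(1-q)/(j\nu)\le2s(1-q)/j$.

If $s\mu<1$, then $\mu-\nu=s\mu\nu\le2s\nu^2$. Therefore

$$q-p\le j(1-\nu)^{j-1}(\mu-\nu)\le\frac{2es}j(j\nu)^2e^{-j\nu}\le\frac{6s}j(1-q).$$

The last step uses $x^2\le e^x-1$ for $x\ge0$, and $q\le e^{-j\nu}$. □

## VIII. Appendix II

Two reductions are used in this appendix and the next.

First, we may assume that every layer contributes a factor of one to the relevant gain. Indeed, divide $\mathbf X_\ell$ by the product of the first $\ell$ factors, and note that $z\mapsto\sigma(cz)/c$ is 1-Lipschitz. If a factor is zero, the output does not depend on the input.

Second, in both schemes the traffic of every node is bounded by one common count determined by the seed. It suffices to bound the mean of this count. The count is at most twice its mean with probability at least $1/2$, and conditioning the seed on this event at most doubles any mean square error.

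*Proof of Theorem 1:*

**Step 1: a normal form.** Unroll the network into a finite tree rooted at the output feature. A vertex for a feature of layer $\ell\ge1$ has one child for each pair $(g,k)$. Absorb the sign of each weight into the child, and the sum of the absolute weights into the activation. Each internal vertex $\alpha$ then carries a graph signal

$$\mathbf x_\alpha=\sigma_\alpha(\mathbf z_\alpha),\qquad\mathbf z_\alpha=\sum_\beta\omega_{\alpha\beta}\mathbf P^{k_\beta}\mathbf x_\beta ,$$

where $\omega_{\alpha\cdot}$ is a probability vector on the children and $\sigma_\alpha$ is 1-Lipschitz. Each leaf carries an input feature or its negative. A *descent* is a random path to a leaf that follows the probabilities $\omega$.

Set $r_\alpha=1$ at the leaves. Going upward, let $\bar r_\alpha=\sum_\beta\omega_{\alpha\beta}r_\beta$, and let $r_\alpha\le\bar r_\alpha$ be the half-length of the interval $\sigma_\alpha([-\bar r_\alpha,\bar r_\alpha])$. Subtract the midpoint of this interval from $\mathbf x_\alpha$. Since $\mathbf P$ preserves constants, the change can be absorbed in the parent's activation, or added back at the output. Now $\mathbf x_\alpha$ has entries in $[-r_\alpha,r_\alpha]$.

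Choose a minimum point $z_-$ and a maximum point $z_+$ of $\sigma_\alpha$ on $[-\bar r_\alpha,\bar r_\alpha]$. Going downward, arrange that $z_-\le z_+$. If necessary, this is done by negating the children's signals and replacing $\sigma_\alpha(z)$ by $\sigma_\alpha(-z)$.

Put $w_\alpha=\bar r_\alpha-r_\alpha\in[0,1]$, with $w_\alpha=0$ at leaves. The function $g_\alpha(z)=z-\sigma_\alpha(z)$ is nondecreasing. Since $z_+-z_-\ge2r_\alpha$, we have $\bar r_\alpha-z_+\le2w_\alpha$, so $\sigma_\alpha(\bar r_\alpha)\ge r_\alpha-2w_\alpha$. Thus $g_\alpha(\bar r_\alpha)\le3w_\alpha$, and symmetrically $g_\alpha(-\bar r_\alpha)\ge-3w_\alpha$. Outside $[-\bar r_\alpha,\bar r_\alpha]$, redefine $g_\alpha$ by its value at the nearest endpoint. No signal changes, $\sigma_\alpha$ stays 1-Lipschitz, and

$$\sigma_\alpha(z)=z-g_\alpha(z),\qquad|g_\alpha(z)|\le3w_\alpha\quad\text{for all }z.\tag{8}$$

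For a descent $\alpha_0,\alpha_1,\dots$ from any vertex, telescoping gives

$$\mathbb E\sum_iw_{\alpha_i}=1-r_{\alpha_0}\le1.\tag{9}$$

**Step 2: pruning.** By (9), the sum of $w$ along a descent exceeds 2 with probability at most $1/2$. When it first does so, it is at most 3. Restarting at the next vertex shows that it exceeds $3m$ with probability at most $2^{-m}$.

Let $\tau=3\lceil\log_2(2/\varepsilon)\rceil$. Replace each vertex at which the sum from the root first exceeds $\tau$ by a leaf with signal zero. The activations are 1-Lipschitz and $\mathbf P$ is stochastic, so each output entry changes by at most the probability of reaching such a vertex. This is at most $\varepsilon/2$.

From now on all signals refer to the pruned tree. In it, the sum of $w$ along any descent is at most $\tau$ and has mean at most one.

**Step 3: the protocol.** Let $\rho=\varepsilon^2/200$, $\eta=\rho/48$ and $n=\lceil72/\rho^2\rceil$. For each internal vertex $\alpha$, define the estimate $\hat{\mathbf z}_\alpha$ recursively as the average of $n$ independent *probes*. A probe works as follows.

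1. Draw a descent $\alpha=\alpha_0,\dots,\alpha_m$, and let $\kappa_i=k_{\alpha_1}+\dots+k_{\alpha_i}$.
2. Mark each $\alpha_i$ with $0<i<m$ independently with probability $w_{\alpha_i}$.
3. At each marked vertex, compute a fresh $\hat{\mathbf z}_{\alpha_i}$ and set $\mathbf u_i=-g_{\alpha_i}(\hat{\mathbf z}_{\alpha_i})/w_{\alpha_i}$. Also set $\mathbf u_m=\mathbf x_{\alpha_m}$.
4. Round the entries of each $\mathbf u_i$ to $\pm3$ without bias, which (8) permits. Send these bits through an independent relay that satisfies (5) for $k=\kappa_i$.
5. Return the sum of the relayed signals.

The output is the root's activation applied to the root's estimate. Descents, marks and relays depend only on the seed.

**Step 4: the error.** Define deterministic signals from the leaves upward. Set $\mathbf y_\alpha=\mathbf x_\alpha$ at leaves, and otherwise

$$\bar{\mathbf z}_\alpha=\sum_\beta\omega_{\alpha\beta}\mathbf P^{k_\beta}\mathbf y_\beta,\qquad\mathbf y_\alpha=\bar{\mathbf z}_\alpha-\mathbb E\,g_\alpha(\hat{\mathbf z}_\alpha).$$

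Unrolling this recursion shows that a probe would have mean $\bar{\mathbf z}_\alpha$ if its relays had means exactly $\mathbf P^{\kappa_i}$, with the laws of the $\mathbf u_i$ unchanged. By (5), (8) and (9), its actual bias has norm at most $6\eta(1+3)=24\eta$.

Let $M$ be the number of marks. By (9), $\mathbb EM\le1$. Applying (9) again below each vertex gives $\mathbb E[M(M-1)]\le2$. The entries of a probe are bounded by $3(1+M)$, whose second moment is at most 54. Hence

$$\mathbb E\|\hat{\mathbf z}_\alpha-\bar{\mathbf z}_\alpha\|^2\le(24\eta)^2+54/n\le\rho^2.\tag{10}$$

We now show that these errors enter only with the summable weights $w_\alpha$. Fix a node, write $z,\bar z,\hat z$ for the entries there, and put $d=g_\alpha(\hat z)-g_\alpha(z)$. The Lipschitz property of $\sigma_\alpha$ gives $d^2-2d(\hat z-z)\le0$. Since $|d|\le6w_\alpha$,

$$(\bar z-z-d)^2\le(\bar z-z)^2+2d(\hat z-\bar z)\le(\bar z-z)^2+12w_\alpha|\hat z-\bar z|.$$

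The entry of $\mathbf y_\alpha-\mathbf x_\alpha$ at this node is $\mathbb E[\bar z-z-d]$. Jensen's inequality and (10) therefore give

$$\|\mathbf y_\alpha-\mathbf x_\alpha\|^2\le\sum_\beta\omega_{\alpha\beta}\|\mathbf y_\beta-\mathbf x_\beta\|^2+12\rho\,w_\alpha .$$

By (9), $\|\mathbf y_\alpha-\mathbf x_\alpha\|^2\le12\rho$ at every vertex, so $\|\bar{\mathbf z}_\alpha-\mathbf z_\alpha\|^2\le12\rho$ at the root. The error relative to the pruned tree is at most $\rho+\sqrt{12\rho}\le\varepsilon/3$. After conditioning the seed and adding the pruning error, it is at most $\sqrt2\,\varepsilon/3+\varepsilon/2\le\varepsilon$.

**Step 5: the budget.** Suppose that on every path from $\alpha$ to a leaf, the sum of $w$ strictly below $\alpha$ is at most $t$. We claim that computing $\hat{\mathbf z}_\alpha$ uses at most $ne^{nt}$ relays on average. Put $t_i=t-\sum_{1\le i'\le i}w_{\alpha_{i'}}\ge0$. By induction on the height, the mean number is at most

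$$n\Big(1+\mathbb E\sum_{0<i<m}w_{\alpha_i}\,ne^{nt_i}\Big)\le n\Big(1+\mathbb E\sum_{0<i<m}\big(e^{nt_{i-1}}-e^{nt_i}\big)\Big)\le ne^{nt}.$$

With (5), we obtain $B\le2(1+4/\eta)\,ne^{n\tau}$, which proves (6). □

## IX. Appendix III

We now prove Theorem 2. Subtract from each layer its response to the zero input, which is the same at all nodes. We may then assume $\sigma_\ell(\mathbf 0)=\mathbf 0$. After normalizing the gains and padding all widths to $F$, a layer reads

$$\mathbf X_{\ell+1}=\sigma(\mathbf U),\qquad\mathbf U=\sum_ka_k\mathbf P^k\mathbf X_\ell\mathbf W_k,$$

where $a_k\ge0$, $\sum_ka_k=1$ and $\|\mathbf W_k\|_2\le1$. We suppress the layer index on $\sigma$, $a_k$ and $\mathbf W_k$. All rows of $\mathbf X_\ell$ stay in the unit ball, so we may include the projection onto that ball in $\sigma$.

Define a clock by

$$t_0=1,\qquad\theta_\ell=\sum_ka_k\frac k{t_\ell+k},\qquad t_{\ell+1}=t_\ell(1+\theta_\ell/2).$$

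We have $t_{\ell+1}-t_\ell\le K/2$, and $\ln(1+\theta/2)\ge\theta/3$ on $[0,1]$. Thus, for $m\le L$,

$$\sum_{\ell<m}\theta_\ell\le3\ln t_m\le3\ln(1+LK).\tag{11}$$

We use the Dirichlet energy and a weighted dissipation:

$$\mathcal E(\mathbf X)=\langle\mathbf X,\mathbf G\mathbf X\rangle=\tfrac12\sum_{v,u}\pi_v(\mathbf P^2)_{vu}|\mathbf X_v-\mathbf X_u|^2,$$

$$D_\ell=\sum_ka_k\big\langle\mathbf X_\ell,(\mathbf I+t_\ell\mathbf G)(\mathbf I-\mathbf P^{2k})\mathbf X_\ell\big\rangle .$$

**Lemma 3.** *We have $\sum_\ell D_\ell\le4$ and $t_\ell\,\mathcal E(\mathbf X_\ell)\le2$.*

*Proof:* Let $V_\ell=\|\mathbf X_\ell\|^2+t_\ell\mathcal E(\mathbf X_\ell)$, so that $V_0\le2$. Both $\|\cdot\|^2$ and $\mathcal E$ are convex, and neither is increased by $\sigma$ or by $\mathbf W_k$. Hence

$$V_{\ell+1}\le\sum_ka_k\big\langle\mathbf X_\ell,(\mathbf I+t_{\ell+1}\mathbf G)\mathbf P^{2k}\mathbf X_\ell\big\rangle .$$

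For an eigenvalue $\mu$ of $\mathbf G$, put $\phi=\sum_ka_k(1-(1-\mu)^k)$. Then

$$\phi\ge\sum_ka_k\frac{k\mu}{1+k\mu}\ge\frac{\theta_\ell t_\ell\mu}{1+t_\ell\mu}.$$

It follows that $(1+t_{\ell+1}\mu)(1-\phi)\le(1+t_\ell\mu)(1-\phi/2)$. Therefore $V_{\ell+1}\le V_\ell-D_\ell/2$, which gives both claims. □

**Lemma 4.** *Let $0<\eta\le1/4$, $t\ge1$, $j\ge0$ and $\mathbf Q=\mathbf Q_{j,\eta(t+j)}$. For all $\mathbf X$ and $\mathbf Y$,*

$$\|\mathbf P^{2j}\mathbf X-\mathbf Q\mathbf Y\|^2+2\eta\langle\mathbf Y,(\mathbf I-\mathbf Q)\mathbf Y\rangle\le\|\mathbf X-\mathbf Y\|^2+10\eta\big\langle\mathbf X,(\mathbf I+t\mathbf G)(\mathbf I-\mathbf P^{2j})\mathbf X\big\rangle .$$

*Proof:* It suffices to check one spectral coordinate, with $p$ and $q$ as in Lemma 2. The cases $j=0$ and $\mu=0$ are trivial. Otherwise (4) gives $(q-p)/(1-q)\le6\eta(1+t\mu)$. By convexity and $q-p\le1-p$,

$$(px-qy)^2\le q(x-y)^2+\frac{(q-p)^2}{1-q}x^2\le q(x-y)^2+6\eta(1+t\mu)(1-p)x^2.$$

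Add to this the bound $2\eta(1-q)y^2\le(1-q)(x-y)^2+4\eta(1-p)x^2$. □

*Proof of Theorem 2:* Let $\eta=\varepsilon^2/500$, and quantize with mean square error $\zeta=\eta/(24\ln(1+LK))$.

**Step 1: a sampled filter tap.** Fix a signal $\mathbf Y$ with rows in the unit ball, a weight $a$, a hop count $k$ and a step $\delta>0$. At clock value $t$, draw a Poisson number, with mean $a/\delta$, of independent $(k,s)$-relays $\mathbf T_i$ with $s=\eta(t+\lfloor k/2\rfloor)$. Form

$$\mathcal S_\delta(a,k,\mathbf Y)=a\mathbf Y+\delta\sum_i(\mathbf T_i\widetilde{\mathbf Y}_i-\mathbf Y).$$

Here $\widetilde{\mathbf Y}_i$ is a fresh quantization of $\mathbf Y$, except that $\widetilde{\mathbf Y}_i=\mathbf Y$ when the relay has $R=0$.

Let $\mathbf M=\mathbb E\mathbf T_i$. The tap has mean $a\mathbf M\mathbf Y$. Since $\mathbf M$ preserves $\pi$, we have $\mathbb E\|\mathbf T_i\mathbf Y\|^2=\|\mathbf Y\|^2$. The variance formula for compound Poisson sums then gives

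$$\mathbb E\|\mathcal S_\delta-a\mathbf M\mathbf Y\|^2=\delta a\big(2\langle\mathbf Y,(\mathbf I-\mathbf M)\mathbf Y\rangle+\zeta\Pr(R>0)\big).\tag{12}$$

All taps use independent randomness. Given the past, the mean square error of a sum of taps is thus its squared bias plus the sum of the variances.

**Step 2: the early layers.** Start from $\mathbf Y=\mathbf X_0$. While $t_\ell<1/\eta$, update

$$\mathbf Y\leftarrow\sigma\Big(\sum_k\mathcal S_{\eta^2}(a_k,k,\mathbf Y)\mathbf W_k\Big).$$

By convexity and Lemma 4, the squared bias of the argument relative to $\mathbf U$ is at most $\|\mathbf X_\ell-\mathbf Y\|^2+10\eta D_\ell$. By (12), its variance is at most $5\eta^2b_\ell$, where $b_\ell=\sum_{k\ge1}a_k$.

Now $b_\ell\le2t_\ell\theta_\ell=4(t_{\ell+1}-t_\ell)$, and the clock is at most $3/(2\eta)$ at the end of these layers. So their $b_\ell$ sum to at most $6/\eta$. By Lemma 3, the mean square error at the end of this phase is at most $40\eta+30\eta=70\eta$. If no layers remain, output $\mathbf Y$.

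**Step 3: the remaining layers.** Since $\mathbf P$ may have eigenvalues near $-1$, each node now tracks two vectors. The signal $\mathbf Y^0$ estimates $\mathbf X_\ell$, and $\mathbf Y^1$ estimates $\mathbf P\mathbf X_\ell$. Initialize $\mathbf Y^0=\mathbf Y$. Using one ordinary quantized exchange, let $\mathbf Y^1$ be $\mathbf P\widetilde{\mathbf Y}$ with its rows projected onto the unit ball.

For $i\in\{0,1\}$ and each $k$, write $k+i=2j+r$ with $r\in\{0,1\}$. Update both signals simultaneously by

$$\mathbf Y^i\leftarrow\sigma(\mathbf Z^i),\qquad\mathbf Z^i=\sum_k\mathcal S_\eta(a_k,2j,\mathbf Y^r)\mathbf W_k .$$

The final output is $\mathbf Y^0$. We measure the error by

$$\begin{aligned}\Phi(\mathbf X;\mathbf Y^0,\mathbf Y^1)&=\|\mathbf X-\mathbf Y^0\|^2+\sum_{v,u}\pi_vP_{vu}|\mathbf X_u-\mathbf Y^1_v|^2\\&=\|\mathbf X-\mathbf Y^0\|^2+\|\mathbf P\mathbf X-\mathbf Y^1\|^2+\mathcal E(\mathbf X).\end{aligned}$$

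Write $\Phi_\ell$ for its value at layer $\ell$. At initialization, Step 2 and Lemma 3 give $\mathbb E\Phi_\ell\le140\eta+\zeta+2\eta\le143\eta$.

The first expression shows that $\Phi$ does not increase when $\sigma$ is applied to all three arguments, because $\sigma$ is the same at all nodes. Also $\mathcal E(\mathbf U)\le\mathcal E(\mathbf X_\ell)$. Hence

$$\Phi_{\ell+1}\le\sum_{i=0}^1\|\mathbf P^i\mathbf U-\mathbf Z^i\|^2+\mathcal E(\mathbf X_\ell).\tag{13}$$

We always have $j\le k$, so (3) gives $\Pr(R>0)\le\mathbb ER\le4k/(\eta(t_\ell+k))$. Apply convexity, (12), and Lemma 4 to the pairs $(\mathbf P^r\mathbf X_\ell,\mathbf Y^r)$. Conditionally on the past,

$$\mathbb E\|\mathbf P^i\mathbf U-\mathbf Z^i\|^2\le\sum_ka_k\|\mathbf P^r\mathbf X_\ell-\mathbf Y^r\|^2+10\eta D_\ell+4\zeta\theta_\ell .$$

For fixed $k$, the two values of $i$ give the two values of $r$. Substituting in (13) yields

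$$\mathbb E\Phi_{\ell+1}\le\mathbb E\Phi_\ell+20\eta D_\ell+8\zeta\theta_\ell .$$

By Lemma 3 and (11), $\mathbb E\|\mathbf X_L-\mathbf Y^0\|^2\le143\eta+80\eta+\eta=224\eta$. After conditioning the seed, the mean square error is at most $448\eta\le\varepsilon^2$.

**Step 4: the budget.** By (3) and (11), the mean word count in the early layers is at most

$$\eta^{-2}\sum_\ell\big(b_\ell+4\theta_\ell/\eta\big)\le\eta^{-3}\big(6+12\ln(3/(2\eta))\big).$$

In the remaining layers, it is at most $1+8\eta^{-2}\sum_\ell\theta_\ell\le1+24\eta^{-2}\ln(1+LK)$. This proves (7). Each word has $O(F\log(2/\zeta))$ bits, as stated. □

## References

[1] L. Ben Saad and B. Beferull-Lozano, "Quantization in graph convolutional neural networks," in *Proc. European Signal Process. Conf.*, 2021.

[2] L. Ben Saad, B. Beferull-Lozano, and E. Isufi, "Quantization analysis and robust design for distributed graph filters," arXiv:2004.06692, 2020.

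[3] I. C. M. Nobre and P. Frossard, "Optimized quantization in distributed graph signal filtering," arXiv:1909.12725, 2019.

[4] X. X. Zheng, W. Liu, X. Lou, S. Vlaski, and T. Y. Al-Naffouri, "Quantitative error feedback for quantization noise reduction of filtering over graphs," arXiv:2506.01404, 2025.

[5] X. Zhang, M. Hong, and J. Chen, "GLASU: A communication-efficient algorithm for federated learning with vertically distributed graph data," arXiv:2303.09531, 2023.

[6] R. Sato, M. Yamada, and H. Kashima, "Constant time graph neural networks," arXiv:1901.07868, 2019.

[7] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," in *Proc. ACM Symp. Theory of Computing*, 1996.

[8] L. Avena, F. Castell, A. Gaudillière, and C. Mélot, "Random forests and networks analysis," arXiv:1711.01635, 2017.

[9] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay, "Graph Tikhonov regularization and interpolation via random spanning forests," arXiv:2011.10450, 2020.

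[10] C. Cai and Y. Wang, "A note on over-smoothing for graph neural networks," arXiv:2006.13318, 2020.

[11] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[12] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," in *Proc. Int. Conf. Machine Learning*, 2022.

[13] W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse, "Multilevel Picard iterations for solving smooth semilinear parabolic heat equations," *Partial Differ. Equ. Appl.*, vol. 2, 2021.

[14] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Tech.*, vol. 12, no. 4, pp. 162–165, 1964.
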